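\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Dn}{\mathcal D_n}
\newcommand{\Sn}{\mathcal S_n}
\newcommand{\Mn}{\mathcal M_n}
\newcommand{\pen}{\mathrm{pen}}

\title{A short proof of the adaptive risk bounds\\ for a stochastic volatility model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $dX_t=\sqrt{V_t}\,dB_t$ be observed on a regular grid, where $V$ is a hidden stationary diffusion independent of $B$. Comte, Genon-Catalot and Rozenholc obtained an oracle inequality for a penalized least squares estimator of the drift of $V$. We give a short, self-contained proof under the same assumptions, without chaining or coupling. The method also gives their companion inequality for the diffusion coefficient, with a smaller remainder.
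\end{abstract}

\section{Introduction}

Let $B$ and $W$ be independent Brownian motions, let $\eta$ be independent of $(B,W)$, and set
\begin{equation}\label{model}
dX_t=\sqrt{V_t}\,dB_t,\quad X_0=0,\qquad dV_t=b(V_t)\,dt+\sigma(V_t)\,dW_t,\quad V_0=\eta .
\end{equation}
The positive process $V$ is hidden, and $b$ and $\sigma^2$ are to be recovered from the values of $X$ at the multiples of a step $\delta$. Blocks of $k$ increments, of duration $\Delta=k\delta$, provide observable substitutes $U_i$ for the local means $\bar V_i$:
\[
U_i=\frac1\Delta\sum_{j=0}^{k-1}\big(X_{(ik+j+1)\delta}-X_{(ik+j)\delta}\big)^2,\qquad
\bar V_i=\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}V_s\,ds .
\]

Comte, Genon-Catalot and Rozenholc (2007b), hereafter CGR, estimate $b$ and $\sigma^2$ by penalized regression on the $U_i$, which they denote by $\hat{\bar V}_i$. Their main result (Theorem 4.1 in the arXiv version, to which we always refer) is an oracle inequality for the drift. Their Theorem 4.2, whose proof is omitted, is its analogue for $\sigma^2$. Kernel methods for such models are studied by Kanaya and Kristensen (2016) and Bandi and Ren\`o (2018). For a directly observed diffusion, see Comte {\it et al.}~(2007a), and Ella-Mintsa (2026) for model selection based on Talagrand's inequality.

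The only proof of the drift theorem that we know is that of CGR, and its two main steps are imported. The supremum of the noise is controlled by a martingale deviation inequality followed by the $\mathbb L^2$-chaining of Baraud {\it et al.}~(2001b). The empirical and theoretical norms are compared by transferring $\beta$-mixing from $V$ to $(U_i)$ and invoking a lemma that rests on coupling (Baraud {\it et al.}~2001a, Comte {\it et al.}~2007a). Residual bounds are taken from Gloter (2007) and Comte {\it et al.}~(2009).

We replace each of the two steps by a direct computation.
\begin{itemize}
\item The noise term is linear in the test function. Averaging its exponential over one Euclidean ball therefore controls its supremum.
\item The square of a trigonometric polynomial is again one, so the comparison of norms involves only the empirical means of the basis functions. As $V$ is reversible, these are controlled by expanding one square in $\mathbb L^2(\pi)$.
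\end{itemize}
Moreover, the basic inequality is written with empirical projections. It then holds on the whole probability space, and the event where the norms are not comparable takes one line. We use without proof only textbook stochastic calculus, standard moment inequalities, and the reversibility of scalar diffusions.

These devices have precedents, and our contribution is to reduce the theorem to them. The averaging is a form of the method of mixtures (de la Pe\~na {\it et al.}~2004, Abbasi-Yadkori {\it et al.}~2011) and a continuous version of the usual volumetric net argument. Marushkevych {\it et al.}~(2026) use both for Ornstein--Uhlenbeck drift matrices. That geometric ergodicity gives a spectral gap in the reversible case is in Roberts and Rosenthal (1997). Inequality (\ref{hoeff}) below is a rough Hoeffding bound for Markov chains: see Lezaud (1998), and Fan {\it et al.}~(2021) or Kachaiev (2026) for sharp constants. We obtain it by separating constants from centered functions, as in Healy (2008) and Chung {\it et al.}~(2012). The contrast inequality is standard in model selection (Barron {\it et al.}~1999). The regression equation, the event $\Omega_N$ and the variance bound for the measurement errors come from CGR.

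Section 2 sets out the assumptions and Section 3 the estimators. The two theorems are stated in Section 4, and Section 5 contains the proofs. The proof of the drift theorem is complete at the end of Section \ref{pfdrift}.

\section{The assumptions}

\subsection{Model assumptions}

The hypotheses are those of CGR.
\begin{itemize}
\item[{[A1]}] The state space of $V$ is $(r_0,r_1)$, with $0\le r_0<r_1\le\infty$, and $\sigma>0$ there. On $I=[r_0,r_1]\cap\mathbb R$, $b$ is $C^1$ with $b'$ bounded, $\sigma^2$ is $C^2$ with $(\sigma^2)''$ bounded, $(\sigma^2)'\sigma$ is Lipschitz, and $\sigma^2\le\sigma_1^2$.
\item[{[A2]}] The scale density $\mathfrak s(v)=\exp(-2\int_{v_0}^v b/\sigma^2)$ is integrable at neither endpoint, and $1/(\sigma^2\mathfrak s)$ is integrable on $(r_0,r_1)$.
\item[{[A3]}] $\eta$ has the density $\pi$ proportional to $1/(\sigma^2\mathfrak s)$, and has moments of all orders.
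\item[{[A4]}] For some $K_\beta,\theta>0$, the transition kernels $P_s$ of $V$ satisfy
\[
\beta_V(s)=\int\|P_s(v,\cdot)-\pi\|_{TV}\,\pi(v)\,dv\le K_\beta e^{-\theta s},\qquad s\ge0 .
\]
\end{itemize}
It is classical that, under [A1]--[A3], $V$ is a stationary Markov process and each $P_s$ is a self-adjoint contraction of $\mathbb L^2(\pi)$ (It\^o and McKean 1974, Section 4.11). We put
\[
\F_s=\sigma(\eta,B_u,W_u,\ u\le s),\qquad \G_i=\F_{(i+1)\Delta},
\]
so that $U_i$ is $\G_i$-measurable.

\subsection{Spaces of approximation}

Estimation takes place on a compact interval $A=[a_0,a_1]\subset(r_0,r_1)$, which CGR normalize to $[0,1]$. Write $f_A=f\1_A$, and $\|\cdot\|$ for the norm of $\mathbb L^2(A)$. Let $(\varphi_j)_{j\ge1}$ be the usual orthonormal trigonometric basis of $\mathbb L^2(A)$, extended by zero. The models are the nested spaces $S_m=\mathrm{span}(\varphi_1,\dots,\varphi_{D_m})$, $D_m=2m+1$, $m\in\Mn$. The largest one is $\Sn$, of dimension $\Dn$. With $n=kN$, define
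\[
\|t\|_N^2=\frac1N\sum_{i=0}^{N-1}t^2(U_i),\qquad \|t\|_{\pi^*}^2=\E\,t^2(U_0).
\]
\begin{itemize}
\item[{[A5]}] $U_0$ has a density $\pi^*$, and $\pi_0^*\|t\|^2\le\|t\|_{\pi^*}^2\le\pi_1^*\|t\|^2$ on $\Sn$, where $\pi_0^*,\pi_1^*>0$ do not depend on the sampling scheme.
\end{itemize}
Throughout the paper, [A1]--[A5] hold, $N\ge2$, and for an arbitrary fixed $L$,
\begin{equation}\label{regime}
1/k\le\Delta\le1,\qquad N\Delta\ge1,\qquad \Dn\le L\sqrt{N\Delta}/\ln N .
\end{equation}
The letter $K$ denotes a positive constant that may change from line to line. It depends only on $b,\sigma,A,L$, the constants in the assumptions, and the order of the moment considered. Each $\varphi_j$ is bounded by $K$, and for $t\in\Sn$,
\begin{equation}\label{trig}
t^2\in\mathrm{span}(\varphi_1,\dots,\varphi_{2\Dn}),\qquad \|t\|_\infty^2\le K\Dn\|t\|^2,\qquad \|t'\|\le K\Dn\|t\| .
\end{equation}

\begin{prop}\label{norms}
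The event $\Omega_N=\{\frac12\|t\|_{\pi^*}^2\le\|t\|_N^2\le\frac32\|t\|_{\pi^*}^2\ \text{for all }t\in\Sn\}$ satisfies $\PP(\Omega_N^c)\le KN^{-4}$.
\end{prop}

\section{Mean squares estimators}

\subsection{Regression equations}

For $0\le i\le N-1$, the responses attached to $U_i$ for $f^{(1)}=b$ and $f^{(2)}=\sigma^2$ are
\[
Y^{(1)}_{i+1}=\frac{U_{i+2}-U_{i+1}}\Delta,\qquad Y^{(2)}_{i+1}=\frac32\,\frac{(U_{i+2}-U_{i+1})^2}\Delta .
\]
Since $U_i$ may fall outside $I$, we extend $b$ and $\sigma^2$ to $\mathbb R$ by their tangents at the finite endpoints. This affects neither the estimators nor their risks. The functions $b$, $\sigma^2$ and $(\sigma^2)'$ are then Lipschitz; note that $(\sigma^2)'$ is bounded on $I$ because $\sigma^2$ and $(\sigma^2)''$ are.

Let $\psi_i(s)=(1-|s/\Delta-i-2|)_+$. This function is supported by $[(i+1)\Delta,(i+3)\Delta]$, and
\[
\textstyle\int\psi_i=\Delta,\qquad \int\psi_i^2=2\Delta/3,\qquad \sum_i\psi_i\le1 .
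\]
Integration by parts gives $\bar V_{i+2}-\bar V_{i+1}=\int\psi_i(s)\,dV_s$. With $u_i=U_i-\bar V_i$, it follows that
\begin{equation}\label{reg}
Y^{(1)}_{i+1}=b(U_i)+\frac{M_i}\Delta+\frac{w_i}\Delta+R_i,
\end{equation}
where
\[
M_i=\int\psi_i(s)\sigma(V_s)\,dW_s,\qquad w_i=u_{i+2}-u_{i+1},\qquad R_i=\frac1\Delta\int\psi_i(s)\big(b(V_s)-b(U_i)\big)ds .
\]
All these sequences are stationary.

\subsection{Mean squares contrast}

Fix $\ell\in\{1,2\}$ and drop the superscript. A function $t$ is identified with the vector $(t(U_i))_{0\le i<N}$, and $\mathbb R^N$ carries the product $\langle x,y\rangle_N=N^{-1}\sum_i x_iy_i$. With $Y=(Y_{i+1})_{0\le i<N}$ and a deterministic penalty, set
\[
\hat f_m\in\arg\min_{t\in S_m}\|Y-t\|_N^2,\qquad
\hat m\in\arg\min_{m\in\Mn}\big\{\|Y-\hat f_m\|_N^2+\pen(m)\big\},\qquad \tilde f=\hat f_{\hat m}.
\]
Let $f_m$ be the projection of $f_A$ on $S_m$ in $\mathbb L^2(A)$. Let $\Pi_m$ and $\Pi$ be the orthogonal projections of $\mathbb R^N$ on the images of $S_m$ and $\Sn$. The regression errors are $e_i=Y_{i+1}-f(U_i)$. Both theorems follow from the next statement, in which $\varepsilon$ will be the leading part of $e$.

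\begin{prop}\label{oracle}
Let $\nu>0$ and let $\varepsilon$ be a random vector of $\mathbb R^N$ such that
\begin{equation}\label{laplace}
\E\big(e^{N\langle\varepsilon,t\rangle_N}\1_{\Omega_N}\big)\le e^{N\nu^2\|t\|_{\pi^*}^2}
\quad\text{for all $t\in\Sn$ with }N\nu^2\|t\|_{\pi^*}^2\le\Dn .
\end{equation}
If $\pen(m)\ge576\,\nu^2D_m/N$ on $\Mn$, then for every $m\in\Mn$,
\[
\E\|\tilde f-f_A\|_N^2\le3\|f_m-f_A\|_{\pi^*}^2+10\,\pen(m)
+16\,\E\big(\|\Pi(e-\varepsilon)\|_N^2\1_{\Omega_N}\big)+\frac{K(\E e_0^4)^{1/2}}{N^2}.
\]
\end{prop}

\section{Data driven estimators of the coefficients}

\subsection{Result for the drift}

\begin{thm}\label{drift}
Assume {\rm[A1]--[A5]} and (\ref{regime}). If $\pen(m)\ge\kappa\sigma_1^2D_m/(N\Delta)$ with $\kappa=576$, then $\tilde b=\tilde f^{(1)}$ satisfies
\[
\E\|\tilde b-b_A\|_N^2\le\inf_{m\in\Mn}\big(3\|b_m-b_A\|_{\pi^*}^2+10\,\pen(m)\big)
+K\Big(\Delta+\frac1{k\Delta\ln^2N}\Big).
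\]
\end{thm}

This contains Theorem 4.1 of CGR, whose bound has a further term $K/(N\Delta)$. The rates that they deduce over Besov balls therefore follow unchanged. We have not tried to optimize the numerical constants.

\subsection{Result for the volatility}

\begin{thm}\label{vol}
Assume {\rm[A1]--[A5]} and (\ref{regime}). If $\pen(m)\ge\kappa\sigma_1^4D_m/N$ with $\kappa=5184$, then $\tilde\sigma^2=\tilde f^{(2)}$ satisfies
\[
\E\|\tilde\sigma^2-\sigma_A^2\|_N^2\le\inf_{m\in\Mn}\big(3\|\sigma_m^2-\sigma_A^2\|_{\pi^*}^2+11\,\pen(m)\big)
+K\Big(N\Delta^3+\frac1{k^2\Delta^2}\Big).
\]
\end{thm}

This contains Theorem 4.2 of CGR, whose remainder also includes $N^{5/2}\Delta^{11/2}+(N\Delta)^{3/2}/k^2$.

\section{Proofs}

\subsection{The residuals and their properties}

Put $\omega=\sup_{s\le3\Delta}|V_s-V_0|+|u_0|$. Then $|U_0-V_0|\le\omega$, and $|V_s-U_0|\le2\omega$ for $s\le3\Delta$. For $p\ge2$ we have
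\begin{equation}\label{mom}
\E(\omega^p|\F_0)\le K\Delta^{p/2}(1+V_0)^p,\qquad
\E|M_0|^p+\E|R_0|^p\le K\Delta^{p/2},\qquad \E|w_0|^p\le Kk^{-p/2}.
\end{equation}
Indeed, Gronwall's lemma gives
\[
\sup_{s\le3\Delta}|V_s-V_0|\le K\Delta|b(V_0)|+K\sup_{s\le3\Delta}\Big|\int_0^s\sigma(V_u)\,dW_u\Big| .
\]
As $\sigma$ is bounded, the Burkholder--Davis--Gundy inequality bounds the conditional $p$-th moments of the last term and of $M_0$ by $K\Delta^{p/2}$. Given $(\eta,W)$, we have $u_0=\sum_{j=1}^kc_j(g_j^2-1)$, with independent standard Gaussian $g_j$ and $0\le c_j\le\sup_{s\le\Delta}V_s/k$. By the Marcinkiewicz--Zygmund inequality, $\E(|u_0|^p|\eta,W)\le Kk^{-p/2}\sup_{s\le\Delta}V_s^p$. Since $1/k\le\Delta$ and $|R_0|\le K\omega$, (\ref{mom}) follows. The same representation on later blocks shows that
\begin{equation}\label{center}
\E(w_i\,|\,\G_i,W)=0 .
\end{equation}

For any $z\in\mathbb R^N$, $\|\Pi z\|_N$ is the supremum of $\langle z,t\rangle_N$ over $t\in\Sn$ with $\|t\|_N\le1$. By [A5], on $\Omega_N$,
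\begin{equation}\label{dual}
\|\Pi z\|_N^2\le K\sup_{t\in\Sn,\|t\|=1}\langle z,t\rangle_N^2=K\sum_{j\le\Dn}\langle z,\varphi_j\rangle_N^2 .
\end{equation}
Call a stationary square integrable sequence $(z_i)$ a \emph{noise} if $z_i$ is $\G_{i+2}$-measurable and $\E(z_i|\G_i)=0$. In that case the variables $\varphi_j(U_i)z_i$ are orthogonal at lags two and more, so
\begin{equation}\label{rough}
\E\big(\|\Pi z\|_N^2\1_{\Omega_N}\big)\le K\,\frac{\Dn}N\,\E z_0^2 .
\end{equation}

\subsection{Proof of Proposition \ref{norms}}

Let $g$ be bounded, with $\pi(g)=0$ and $\|g\|_\pi=1$. We have $\|P_sg\|_\pi^2\le2\|g\|_\infty^2\beta_V(s)$ and, by self-adjointness, $\|P_sg\|_\pi^2=\langle g,P_{2s}g\rangle_\pi\le\|P_{2s}g\|_\pi$. Iterating the latter gives
$\|P_\Delta g\|_\pi^2\le(2\|g\|_\infty^2\beta_V(2^j\Delta))^{2^{-j}}$. Let $j\to\infty$. By [A4] and density,
\begin{equation}\label{gap}
\|P_\Delta g\|_\pi^2\le(1-\rho)\|g\|_\pi^2\quad\text{for all centered }g\in\mathbb L^2(\pi),\qquad
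\rho=1-e^{-\theta\Delta}\ge\Delta/K .
\end{equation}

Now let $|\phi|\le1$ with $\E\phi(U_0)=0$, let $0\le\lambda\le1$, and define
\[
Tg(v)=\E\big[(e^{\lambda\phi(U_0)}-1)\,g(V_\Delta)\,\big|\,V_0=v\big].
\]
For $|x|\le1$ we have $|e^x-1|\le2|x|$ and $e^x\le1+x+x^2$. Hence $T$ has norm at most $2\lambda$ on $\mathbb L^2(\pi)$, and $\langle1,T1\rangle_\pi\le\lambda^2$. Write a unit vector as $g=a+g_0$, with $a=\pi(g)$, and put $y=\|g_0\|_\pi$. Then $\|P_\Delta g\|_\pi^2\le1-\rho y^2$ and
\[
\langle P_\Delta g,Tg\rangle_\pi=a^2\langle1,T1\rangle_\pi+a\langle1,Tg_0\rangle_\pi+\langle P_\Delta g_0,Tg\rangle_\pi\le\lambda^2+4\lambda y .
\]
Therefore
\[
\|(P_\Delta+T)g\|_\pi^2\le1-\rho y^2+8\lambda y+6\lambda^2\le1+22\lambda^2/\rho .
\]
The law of $(U_i,V_{(i+1)\Delta})$ given $\F_{i\Delta}$ depends only on $V_{i\Delta}$. Successive conditioning thus yields
\[
\E\exp\Big(\lambda\sum_{i<N}\phi(U_i)\Big)=\langle1,(P_\Delta+T)^N1\rangle_\pi\le e^{11N\lambda^2/\rho}.
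\]
Apply Markov's inequality to $\pm\phi$ with $\lambda=\rho x/22$, the case $x>1$ being trivial. We get
\begin{equation}\label{hoeff}
\PP\Big(\Big|\frac1N\sum_{i<N}\phi(U_i)\Big|>x\Big)\le2e^{-N\rho x^2/44},\qquad x>0 .
\end{equation}

Finally, for $t\in\Sn$, expand $t^2$ as in (\ref{trig}). Its coefficients satisfy $|\int t^2\varphi_j|\le K\|t\|^2\le K\|t\|_{\pi^*}^2$, whence
\[
\big|\|t\|_N^2-\|t\|_{\pi^*}^2\big|\le K\Dn\|t\|_{\pi^*}^2\max_{j\le2\Dn}\Big|\frac1N\sum_{i<N}\varphi_j(U_i)-\E\varphi_j(U_0)\Big| .
\]
By (\ref{hoeff}) and (\ref{regime}), $\PP(\Omega_N^c)\le4\Dn e^{-N\Delta/(K\Dn^2)}\le K\sqrt N e^{-(\ln N)^2/K}\le KN^{-4}$. \hfill$\Box$

\subsection{Proof of Proposition \ref{oracle}}

Expand the inequality $\|Y-\tilde f\|_N^2+\pen(\hat m)\le\|Y-f_m\|_N^2+\pen(m)$ and remove $\|f\1_{A^c}\|_N^2$ from both sides:
\[
\|\tilde f-f_A\|_N^2\le\|f_m-f_A\|_N^2+2\langle e,\tilde f-f_m\rangle_N+\pen(m)-\pen(\hat m).
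\]
The function $\tilde f-f_m$ lies in $S_{m'}$, where $m'=\max(m,\hat m)$. So
\[
2\langle e,\tilde f-f_m\rangle_N\le4\|\Pi_{m'}e\|_N^2+\tfrac12\|\tilde f-f_A\|_N^2+\tfrac12\|f_m-f_A\|_N^2 .
\]
As $\pen(m')\le\pen(m)+\pen(\hat m)$, we obtain, on the whole probability space,
\begin{equation}\label{basic}
\|\tilde f-f_A\|_N^2\le3\|f_m-f_A\|_N^2+4\,\pen(m)+\Gamma,\qquad \Gamma=8\|\Pi_{m'}e\|_N^2-2\,\pen(m').
\end{equation}
Since $\Gamma\le8\|e\|_N^2$, Cauchy--Schwarz and Proposition \ref{norms} give $\E(\Gamma\1_{\Omega_N^c})\le K(\E e_0^4)^{1/2}N^{-2}$.

For $j\in\Mn$, define $\zeta_j\in S_j$ by $\langle\zeta_j,t\rangle_{\pi^*}=\sqrt N\langle\varepsilon,t\rangle_N/\nu$ for all $t\in S_j$. On $\Omega_N$ we have $\|\Pi_j\varepsilon\|_N^2\le2\nu^2\|\zeta_j\|_{\pi^*}^2/N$, and hence
\begin{equation}\label{gamma}
\Gamma\le16\|\Pi(e-\varepsilon)\|_N^2+\frac{32\nu^2}N\sum_{j\in\Mn}\big(\|\zeta_j\|_{\pi^*}^2-36D_j\big)_+ .
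\end{equation}

Fix $j$, write $\zeta=\zeta_j$ and $D=D_j$, and let $\mathcal B=\{h\in S_j:\|h\|_{\pi^*}\le\sqrt D\}$. Condition (\ref{laplace}) with $t=h/(\nu\sqrt N)$ gives
\[
\E\big(e^{\langle\zeta,h\rangle_{\pi^*}}\1_{\Omega_N}\big)\le e^D,\qquad h\in\mathcal B .
\]
The inequality $\langle\zeta,h\rangle_{\pi^*}\ge\frac12\sqrt D\|\zeta\|_{\pi^*}$ holds on a fraction at least $4^{-D}$ of the volume of $\mathcal B$. Indeed, if $\zeta\ne0$, it holds on the ball of radius $\frac14\sqrt D$ centered at $\frac34\sqrt D\,\zeta/\|\zeta\|_{\pi^*}$. Averaging over $h\in\mathcal B$, we find
\[
\E\big(e^{\sqrt D\|\zeta\|_{\pi^*}/2}\,\1_{\Omega_N}\big)\le(4e)^D .
\]
For $x\ge0$ we have $(x^2-1)_+\le e^{3D(x-1)}$, because $x\le e^{x-1}$. The choice $x=\|\zeta\|_{\pi^*}/(6\sqrt D)$ yields
\[
\E\big[(\|\zeta\|_{\pi^*}^2-36D)_+\1_{\Omega_N}\big]\le36D\,(4/e^2)^D .
\]
The dimensions $D_j$ are distinct and $\sum_{D\ge1}D(4/e^2)^D<3$. So the last term of (\ref{gamma}), restricted to $\Omega_N$, has expectation at most $3456\,\nu^2/N\le6\,\pen(m)$. Taking expectations in (\ref{basic}) ends the proof. \hfill$\Box$

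\subsection{Proof of Theorem \ref{drift}}\label{pfdrift}

Take $\varepsilon_i=M_i/\Delta$ and $\nu^2=\sigma_1^2/\Delta$. For $t\in\Sn$,
\[
N\langle\varepsilon,t\rangle_N=\int\Phi_s\,dW_s,\qquad \Phi_s=\frac{\sigma(V_s)}\Delta\sum_{i<N}t(U_i)\psi_i(s).
\]
The process $\Phi$ is bounded, and it is adapted because $\psi_i$ vanishes before $(i+1)\Delta$. Since $\sum_i\psi_i\le1$, we have $(\sum_it(U_i)\psi_i)^2\le\sum_it^2(U_i)\psi_i$, so $\int\Phi_s^2ds\le N\nu^2\|t\|_N^2$. On $\Omega_N$ this gives $\frac12\int\Phi_s^2ds\le N\nu^2\|t\|_{\pi^*}^2$. Thus (\ref{laplace}) follows from $\E\exp(\int\Phi\,dW-\frac12\int\Phi^2ds)\le1$.

By (\ref{reg}), $e-\varepsilon=w/\Delta+R$, and $w$ is a noise by (\ref{center}). From (\ref{rough}), (\ref{mom}) and $\Dn\le\Dn^2\le L^2N\Delta/\ln^2N$,
\[
\E\big(\|\Pi(e-\varepsilon)\|_N^2\1_{\Omega_N}\big)\le\frac{K\Dn}{Nk\Delta^2}+2\,\E R_0^2\le K\Big(\frac1{k\Delta\ln^2N}+\Delta\Big).
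\]
Lastly, (\ref{mom}) and (\ref{regime}) give $(\E e_0^4)^{1/2}N^{-2}\le K/(N^2\Delta)\le K\Delta$. Proposition \ref{oracle} now gives the theorem. \hfill$\Box$

\subsection{Proof of Theorem \ref{vol}}

Let $q_i=3M_i^2/(2\Delta)$, and let $\tau>0$ be a truncation level to be chosen. Squaring (\ref{reg}), we obtain $e_i=\varepsilon_i+z_i+\tilde R_i+\xi_i$, where
\begin{align*}
\varepsilon_i&=q_i\wedge\tau-\E(q_i\wedge\tau|\G_i),\\
z_i&=(q_i-\tau)_+-\E((q_i-\tau)_+|\G_i)+3M_i\big(b(U_i)+w_i/\Delta\big),\\
\tilde R_i&=\E(q_i|\G_i)-\sigma^2(V_{(i+1)\Delta})+3M_iR_i+\tfrac3{2\Delta}\big(w_i+\Delta b(U_i)+\Delta R_i\big)^2,\\
\xi_i&=\sigma^2(V_{(i+1)\Delta})-\sigma^2(U_i).
\end{align*}

We first check (\ref{laplace}) with $\nu^2=9\sigma_1^4$. By (\ref{trig}), [A5] and (\ref{regime}), the functions $t$ concerned satisfy $\|t\|_\infty\le K\Dn/\sqrt N\le K_0\sqrt\Delta$ for some constant $K_0$. Choose $\tau=1/(2K_0\sqrt\Delta)$, so that $|2t(U_i)\varepsilon_i|\le1$. It\^o's formula gives $\E(M_i^4|\G_i)\le3(\sigma_1^2\int\psi_i^2)^2$, whence $\E(\varepsilon_i^2|\G_i)\le\E(q_i^2|\G_i)\le3\sigma_1^4$. From $e^x\le1+x+x^2$ for $|x|\le1$, we deduce
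\[
\E\big[\exp\big(2t(U_i)\varepsilon_i-12\sigma_1^4t^2(U_i)\big)\,\big|\,\G_i\big]\le1 .
\]
The $i$-th exponential is $\G_{i+2}$-measurable. So the product over even $i$ and the product over odd $i$ both have mean at most one. By Cauchy--Schwarz, $\E\exp(N\langle\varepsilon,t\rangle_N-6\sigma_1^4N\|t\|_N^2)\le1$, which implies (\ref{laplace}).

Next, $z$ is a noise by (\ref{center}). Since $(q_i-\tau)_+\le q_i^2/\tau$, (\ref{mom}) gives $\E z_0^2\le K(\Delta+1/(k\Delta))$. For $\tilde R_0$, It\^o's formula shows that
\[
\E(q_0|\G_0)-\sigma^2(V_\Delta)=\frac3{2\Delta}\int\psi_0^2(s)\int_\Delta^s
\E\Big[\big(b(\sigma^2)'+\tfrac12\sigma^2(\sigma^2)''\big)(V_u)\,\Big|\,\G_0\Big]du\,ds .
\]
The function inside the expectation has linear growth, so this variable has second moment at most $K\Delta^2$. With (\ref{mom}), we get $\E\tilde R_0^2\le K(\Delta^2+(k\Delta)^{-2})$. Now (\ref{rough}) and $\Dn/N\le K\sqrt{\Delta/N}\le K\Delta$ give
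\[
\E\big(\|\Pi(z+\tilde R)\|_N^2\1_{\Omega_N}\big)\le K\big(\Delta^2+(k\Delta)^{-2}\big).
\]
The remaining term is handled by the following lemma.

\begin{lem}\label{xi}
$\E\big(\|\Pi\xi\|_N^2\1_{\Omega_N}\big)\le K\Dn^2\big(\Delta^2+\sqrt\Delta/N\big)$.
\end{lem}

By (\ref{regime}), this bound is at most $K(N\Delta^3+\Delta^{3/2})$. Moreover $\E e_0^4\le K$ by (\ref{mom}), and $N^{-2}\le\Delta^2\le N\Delta^3$. The last two terms in Proposition \ref{oracle} are therefore at most $K(N\Delta^3+(k\Delta)^{-2}+\Delta^{3/2})$. To conclude, note that $K\Delta^{3/2}\le\sigma_1^4/N+K^2N\Delta^3/\sigma_1^4$ and $\sigma_1^4/N\le\pen(m)$. \hfill$\Box$

\subsection{Proof of Lemma \ref{xi}}

By (\ref{dual}), it suffices to bound $\E\sup T_1^2(t)$ and $\E\sup T_2^2(t)$, the suprema being over $t\in\Sn$ with $\|t\|=1$, where
\[
T_1(t)=\frac1N\sum_{i<N}t(V_{i\Delta})\xi_i,\qquad T_2(t)=\frac1N\sum_{i<N}\big(t(U_i)-t(V_{i\Delta})\big)\xi_i .
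\]

We have $|\xi_0|\le K\omega$ and $|\xi_0-(\sigma^2)'(V_0)(V_\Delta-U_0)|\le K\omega^2$. Also,
\[
\E(V_\Delta-U_0|\F_0)=\frac1\Delta\int_0^\Delta s\,\E(b(V_s)|\F_0)\,ds .
\]
By (\ref{mom}), $\mu_i=\E(\xi_i|\F_{i\Delta})$ thus satisfies $\E\mu_i^2\le K\Delta^2$. The variables $\varphi_j(V_{i\Delta})(\xi_i-\mu_i)$ are martingale differences with variance at most $K\Delta$. Hence
\[
\E\sup T_1^2(t)=\sum_{j\le\Dn}\E\,T_1^2(\varphi_j)\le K\Dn(\Delta/N+\Delta^2).
\]

For $T_2$, we write each increment of $t$ as an integral of $t'$, plus the possible jumps at the endpoints of $A$. Set
\[
H_i(x)=|\xi_i|\,\1_{\{|x-V_{i\Delta}|\le|U_i-V_{i\Delta}|\}},\qquad H(x)=\frac1N\sum_{i<N}H_i(x).
\]
Then $|T_2(t)|\le\int_A|t'|H+\|t\|_\infty(H(a_0)+H(a_1))$, and (\ref{trig}) gives
\begin{equation}\label{T2}
\E\sup T_2^2(t)\le K\Dn^2\sup_{x\in A}\E H^2(x).
\end{equation}
The indicator in $H_0(x)$ is at most $(\Delta+\omega^2)/(\Delta+(x-V_0)^2)$. So, by (\ref{mom}), for $p=1,2$ and $x\in A$,
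\[
\E H_0^p(x)\le K\Delta^{1+p/2}\int\frac{(1+v)^4\pi(v)}{\Delta+(x-v)^2}\,dv\le K\Delta^{(1+p)/2}.
\]
Indeed, the numerator is bounded on a fixed compact neighborhood of $A$ in $(r_0,r_1)$, which contributes at most $K\Delta^{-1/2}$ to the integral. The complement contributes at most $K$, by [A3].

Finally, let $g(v)=\E(H_0(x)|V_0=v)-\E H_0(x)$. For $i\ge1$, the Markov property and (\ref{gap}) give
\[
|\mathrm{cov}(H_0(x),H_i(x))|=\big|\E\big[H_0(x)\,P_\Delta^{i-1}g(V_\Delta)\big]\big|\le e^{-\theta(i-1)\Delta/2}\,\E H_0^2(x).
\]
Consequently
\[
\E H^2(x)\le(\E H_0(x))^2+\frac K{N\Delta}\,\E H_0^2(x)\le K\big(\Delta^2+\sqrt\Delta/N\big).
\]
Together with (\ref{T2}) and the bound for $T_1$, this proves the lemma. \hfill$\Box$

\end{document}
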